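\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\RR}{{\mathbb R}}

\begin{document}

\title[Dynamical sampling by reflections]{A short proof of the Aldroubi--Davis--Krishtal theorem on dynamical sampling with extra samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in\ell^2(\ZZ)$ evolve by repeated convolution with a filter $a$ such that $\hat a$ is real, even, continuous, and strictly decreasing on $[0,\frac12]$. Aldroubi, Davis, and Krishtal showed that, for odd $m$ and $n$, the signal $f$ is stably determined by its first $m$ states on $m\ZZ$ together with its initial values on $mn\ZZ-\{1,\dots,\lfloor m/2\rfloor\}$. We give a short proof without matrices, based on Weierstrass approximation and reflections, which also covers even $m$. We reprove their determinant criterion for recovery without extra samples as well. If, in addition, $\hat a$ has a nonzero derivative at the points $\frac{j}{2m}$, $0<j<m$, we show that for fixed $a$ and $m$ the best stability constant is of exact order $n$.
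\end{abstract}

\maketitle

\section{Introduction.}

A sampling theorem tells us which values of a function suffice to compute all the others. Classical results, such as Shannon's, depend on prior information about the spectrum of the function. For an arbitrary $f\in\ell^2(\ZZ)$ there is no such information, and no value can be left out. If $f$ evolves by a known law, however, later readings of one sensor carry information about the neighboring sites.

For example, let one time step replace $f(k)$ by $\frac14\big(f(k-1)+2f(k)+f(k+1)\big)$, and place sensors on $3\ZZ$. The first three readings of the sensor at $x$ determine
\[
f(x),\qquad f(x-1)+f(x+1),\qquad f(x-2)+f(x+2).
\]
Suppose that we also know $f(-1)$. The sensor at $0$ then gives $f(1)$, the sensor at $3$ gives $f(5)$, the sensor at $6$ gives $f(7)$, and continued reflection gives $f$ on $6\ZZ\pm1$. One more value $f(3n-1)$, with $n$ odd, gives $f$ on the remaining set $6\ZZ\pm2$. This is an instance of the following problem.

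\vspace{2mm}
\noindent{\bf Dynamical sampling with extra samples.} A signal evolves under a convolution operator and is observed on $m\ZZ$ at finitely many times. When do the observations determine the initial state stably, and which further initial values suffice when they do not?
\vspace{2mm}

Following work of Lu and Vetterli \cite{LV09}, Aldroubi, Davis, and Krishtal studied this problem on finite cyclic groups \cite{ADK13} and on $\ZZ$ \cite{ADK}; see \cite{Survey} for a survey. For filters with bounded Fourier transform, they characterized recovery from $m\ZZ$ alone by a determinant condition \cite[Theorem 2.1]{ADK}. The condition fails for the symmetric low-pass filters in \eqref{H} below, and their main result \cite[Theorem 2.4]{ADK} restores stability for these filters with extra samples of arbitrarily small density. Its proof assembles a block matrix with $mn$ columns, locates the singular Vandermonde blocks, computes their kernels, checks the rank of two sine matrices, and returns to $\ell^2(\ZZ)$ through a lemma on matrix-valued multipliers. The later work on this model that we know either quotes the theorem \cite{Flow} or treats other periodic sampling sets by similar matrix methods \cite{HNTX, TangU}.

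In this paper we show that the reflections in the example prove the theorem for every filter satisfying \eqref{H}. There are two steps. First, the samples on $m\ZZ$ control the sums $f(x-c)+f(x+c)$, $x\in m\ZZ$, up to an arbitrarily small error, because a cosine is a uniform limit of polynomials in $\hat a$. Second, if recovery were unstable, these sums would force the energy of almost invisible signals to be distributed over the residue classes modulo $mn$ in an even, $m$-periodic way. The extra samples rule this out. None of the matrix computations listed above is needed, and the singular frequencies never appear.

Several ingredients have precedents. The closest is due to Ulanovskii and Zlotnikov \cite[Lemma 1 and Section 2.1]{UZ}. For even kernels on $\RR$ with suitable decay and completeness properties, they show that a bounded bandlimited function with vanishing space-time samples is odd about each sensor, and hence periodic. We apply this mechanism to finitely many norms instead of a limit function, which removes the need for decay and for a passage between sup-norm and $L^2$ estimates. The recurrence \eqref{rec} is the one behind the Prony-type methods of \cite{AK, TangS}. Operator-norm approximation is used to transfer lower frame bounds, in a different problem, in \cite[Section 2]{Oussa}. We do not invoke any result from these papers or from \cite{ADK}.

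\subsection{Organization}
Section \ref{main} states the two recovery theorems and then proves them in a separate subsection. The proof of the main one, Theorem \ref{extra}, consists of formula \eqref{poisson}, Lemma \ref{sym}, and the argument following that lemma. Section \ref{stab} is a supplement in which the reflections are made quantitative. We do not treat the extension to shift-invariant spaces discussed in \cite{ADK}.

\section{Dynamical sampling in $\ell^2(\ZZ)$.}\label{main}

We write $\hat f(\xi)=\sum_k f(k)e^{-2\pi ik\xi}$, $\xi\in\TT=\RR/\ZZ$. Fix an integer $m\ge2$ and a filter $a$ with $\hat a\in L^\infty(\TT)$. Evolution, subsampling, and translation are the bounded operators
\[
Af=a*f,\qquad (S_mf)(k)=f(mk),\qquad (T_cf)(k)=f(k-c).
\]
The samples on $m\ZZ$ up to time $N$ are
\[
\mathbf A_Nf=(S_mf,\ S_mAf,\ \dots,\ S_mA^Nf).
\]
Here $N$ is the last sampling time, so $N=m-1$ corresponds to $m$ time levels. Recovery is called stable if the sampling operator has a bounded left inverse. For a bounded operator between Hilbert spaces, this is equivalent to being bounded below.

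\begin{thm}[{\cite[Theorem 2.1]{ADK}}]\label{det}
Let $\hat a\in L^\infty(\TT)$, $N\ge m-1$, and
\[
\mathcal A_m(\xi)=\Big(\hat a\big(\tfrac{\xi+l}{m}\big)^t\Big)_{t,l=0}^{m-1}.
\]
Then $\mathbf A_N$ has a bounded left inverse if and only if $|\det\mathcal A_m|\ge\alpha$ almost everywhere for some $\alpha>0$. In particular, this property does not depend on $N\ge m-1$.
\end{thm}

The filters of main interest satisfy the following hypothesis:
\begin{equation}\label{H}
\hat a\ \text{is real, even, continuous, and strictly decreasing on } [0,\tfrac12].
\end{equation}
For them $\det\mathcal A_m$ is continuous and vanishes at $\xi=\frac12$, where the first and last columns agree. More samples are therefore required. Put $\Omega=\{1,\dots,\lfloor m/2\rfloor\}$ and, for a positive integer $n$,
\[
\mathbf A_\Omega f=\Big((S_mA^tf)_{t=0}^{m-1},\ (S_{mn}T_cf)_{c\in\Omega}\Big).
\]

\begin{thm}\label{extra}
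If $a$ satisfies \eqref{H} and $n$ is odd, then $\mathbf A_\Omega$ has a bounded left inverse. That is, there is a constant $C$ such that
\begin{equation}\label{goal}
\|f\|^2\le C\Big(\sum_{t=0}^{m-1}\|S_mA^tf\|^2+\sum_{c\in\Omega}\|S_{mn}T_cf\|^2\Big),\qquad f\in\ell^2(\ZZ).
\end{equation}
\end{thm}

\begin{rem}
For odd $m$ this is \cite[Theorem 2.4]{ADK}, where $\Omega$ is written as $\{1,\dots,\frac{m-1}2\}$ and $m$ is taken to be odd in the proof. The parity of $m$ plays no role below. Remark \ref{minimal} shows that no element of $\Omega$ can be omitted.
\end{rem}

\subsection{Proofs for Section \ref{main}}
Let $P$ be multiplication by the indicator function of $m\ZZ$, so that $\|Pf\|=\|S_mf\|$. This indicator equals $\frac1m\sum_{l=0}^{m-1}e^{-2\pi ilk/m}$, which gives the Poisson formula
\begin{equation}\label{poisson}
\widehat{PA^tf}(\xi)=\frac1m\sum_{l=0}^{m-1}\lambda_l(\xi)^t\,\hat f\big(\xi+\tfrac lm\big),
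\qquad \lambda_l(\xi):=\hat a\big(\xi+\tfrac lm\big).
\end{equation}
The proofs of the two theorems share only this formula.

\begin{proof}[Proof of Theorem \ref{det}]
Let $M=\max\{1,\|\hat a\|_\infty\}$. By Vandermonde's formula, $|\det\mathcal A_m(m\xi)|=\prod_{i<l}|\lambda_i(\xi)-\lambda_l(\xi)|$. Each factor is at most $2M$ and is a translate of $|\lambda_0-\lambda_{l-i}|$. Hence the determinant condition holds if and only if, for some $\delta>0$,
\begin{equation}\label{sep}
|\lambda_0-\lambda_l|\ge\delta\quad\text{a.e.},\qquad l=1,\dots,m-1.
\end{equation}

If \eqref{sep} holds, the polynomial
\[
\sum_{t=0}^{m-1}q_t(\xi)z^t=\prod_{l=1}^{m-1}\frac{z-\lambda_l(\xi)}{\lambda_0(\xi)-\lambda_l(\xi)}
\]
has coefficients in $L^\infty(\TT)$. By \eqref{poisson}, $\hat f=m\sum_{t=0}^{m-1}q_t\,\widehat{PA^tf}$, and this formula is a bounded left inverse.

Suppose that \eqref{sep} fails for every $\delta$, and let $\varepsilon>0$. For some $l\in\{1,\dots,m-1\}$ we have $|\lambda_0-\lambda_l|\le\varepsilon$ on a set $E$ of positive measure, which we may take inside a half-open interval of length $\frac1m$. Choose any nonzero $u\in\ell^2(\ZZ)$ with $\hat u=0$ off $E$, and put
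\begin{equation}\label{test}
f(k)=(1-e^{2\pi ilk/m})u(k),\qquad\text{so that}\quad \hat f=\hat u-\hat u\big(\cdot-\tfrac lm\big).
\end{equation}
The $m$ sets $E+\frac jm$ are disjoint, so $\|f\|=\sqrt2\,\|u\|$. The function \eqref{poisson} is $\frac1m$-periodic, vanishes off these sets, and equals $\frac1m(\lambda_0^t-\lambda_l^t)\hat u$ on $E$. Therefore
\begin{equation}\label{small}
\|S_mA^tf\|\le tM^t\varepsilon\|f\|,\qquad t\ge0.
\end{equation}
Since $\varepsilon$ is arbitrary, $\mathbf A_N$ is not bounded below for any $N$.
\end{proof}

We turn to the main theorem. The sums of values at points symmetric about the sensors are given by the operators
\[
R_c=S_m(T_c+T_{-c}),\qquad (R_cf)(k)=f(mk-c)+f(mk+c).
\]

\begin{lem}\label{sym}
Assume \eqref{H}. If $f_j$ are unit vectors and $\|S_mA^tf_j\|\to0$ for $t=0,\dots,m-1$, then $\|R_cf_j\|\to0$ for every $c\in\ZZ$.
\end{lem}

\begin{proof}
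Write $\prod_{l=0}^{m-1}(z-\lambda_l(\xi))=z^m-\sum_{s=0}^{m-1}b_s(\xi)z^s$. The functions $b_s$ are bounded. Each $\lambda_l$ is a root of this polynomial, so \eqref{poisson} gives
\begin{equation}\label{rec}
\widehat{PA^{t+m}f}=\sum_{s=0}^{m-1}b_s\,\widehat{PA^{t+s}f},\qquad t\ge0.
\end{equation}
By Plancherel's theorem and induction, $\|S_mA^tf_j\|\to0$ for all $t\ge0$. Thus $\|S_mp(A)f_j\|\to0$ for every polynomial $p$.

By \eqref{H}, $\hat a$ maps $[0,\frac12]$ homeomorphically onto a compact interval. Hence there is a continuous function $h$ on that interval with
\begin{equation}\label{h}
2\cos 2\pi c\xi=h(\hat a(\xi))
\end{equation}
on $[0,\frac12]$, and by evenness on all of $\TT$. Given $\varepsilon>0$, the Weierstrass theorem provides a polynomial $p$ with $\sup|h-p|\le\varepsilon$. The left side of \eqref{h} is the Fourier multiplier of $T_c+T_{-c}$, so $\|T_c+T_{-c}-p(A)\|\le\varepsilon$. It follows that $\limsup_j\|R_cf_j\|\le\varepsilon$.
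\end{proof}

\begin{proof}[Proof of Theorem \ref{extra}]
If \eqref{goal} fails for every $C$, there are unit vectors $f_j$ with $\|\mathbf A_\Omega f_j\|\to0$. The number $\|S_{mn}T_cf_j\|$ is the norm of $f_j$ on the residue class $mn\ZZ-c$. There are finitely many classes, so along a subsequence all the limits
\[
w(c)=\lim_j\|S_{mn}T_cf_j\|,\qquad c\in\ZZ,
\]
exist. The function $w$ has period $mn$, vanishes on $\{0\}\cup\Omega$, and satisfies $\sum_{c=0}^{mn-1}w(c)^2=1$.

For all $k,c\in\ZZ$ we have $S_{mn}T_{mk+c}+S_{mn}T_{mk-c}=S_nT_kR_c$. By the triangle inequality,
\begin{equation}\label{reflect}
\big|\,\|S_{mn}T_{mk+c}f\|-\|S_{mn}T_{mk-c}f\|\,\big|\le\|S_nT_kR_cf\|\le\|R_cf\|.
\end{equation}
Lemma \ref{sym} now yields $w(mk+c)=w(mk-c)$. Being symmetric about $0$ and about $m$, the function $w$ is even and has period $2m$. Since $n$ is odd, it also has period $\gcd(2m,mn)=m$. But an even $m$-periodic function that vanishes at $0,1,\dots,\lfloor m/2\rfloor$ is identically zero, a contradiction.
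\end{proof}

\begin{rem}\label{minimal}
Under \eqref{H}, inequality \eqref{goal} fails if any $d\in\Omega$ is omitted. Indeed, $g=\mathbf 1_{2m\ZZ+d}-\mathbf 1_{2m\ZZ-d}$ is odd about every point of $m\ZZ$. Let $g_j=g\mathbf 1_{[-j,j]}$ and $f_j=g_j/\|g_j\|$, $j\ge m$. For fixed $c$ the norms $\|R_cg_j\|$ stay bounded while $\|g_j\|\to\infty$, so $\|R_cf_j\|\to0$. Each $\hat a^t$ is a uniform limit of cosine polynomials, and hence $\|S_mA^tf_j\|\to0$. Finally, $S_{mn}T_cf_j=0$ for $c\in\Omega\setminus\{d\}$.
\end{rem}

\section{Stability under additive noise.}\label{stab}

Suppose that a square summable error $e$ is added to the samples in Theorem \ref{extra}. The least squares reconstruction then differs from $f$ by at most $\|\mathbf A_\Omega^\dagger\|\,\|e\|$, where $\mathbf A_\Omega^\dagger$ is the Moore--Penrose inverse. Its norm is the least $C$ for which $\|f\|\le C\|\mathbf A_\Omega f\|$ for all $f$. To estimate it, we first count the reflections used above. The resulting inequality does not involve the filter.

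\begin{prop}\label{chain}
If $n$ is odd and $f\in\ell^2(\ZZ)$, then
\[
\|f\|\le\|S_mf\|+\sqrt{2n}\sum_{c\in\Omega}\|S_{mn}T_cf\|
+\sqrt2\,n\sum_{c\in\Omega}\big(\|R_cf\|+\|R_{m-c}f\|\big).
\]
\end{prop}

\begin{thm}\label{sharp}
Assume \eqref{H}, and assume that $\hat a$ has a finite nonzero derivative at $\frac j{2m}$ for $j=1,\dots,m-1$. Then there is $K>0$, depending only on $a$ and $m$, such that
\[
K^{-1}n\le\|\mathbf A_\Omega^\dagger\|\le Kn\qquad\text{for all odd } n\ge1.
\]
\end{thm}

\begin{rem}
The upper bound in \cite[Theorem 3.1]{ADK} needs no derivative, so Theorem \ref{sharp} does not contain it. That bound uses a larger set of extra samples and grows at least like $n^{3/2}$. A lower bound is given in \cite[Theorem 3.4]{ADK}. Up to a factor depending on $m$, the normalization there amounts to weighting the extra samples by $n^{-1/2}$. The proof of Theorem \ref{sharp} applies unchanged with this weight.
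\end{rem}

\subsection{Proofs for Section \ref{stab}}

\begin{proof}[Proof of Proposition \ref{chain}]
Now let $w(c)=\|S_{mn}T_cf\|$. If $k$ runs over integers that are distinct modulo $n$, then $\sum_k\|S_nT_kR_cf\|^2\le\|R_cf\|^2$. By \eqref{reflect} and the Cauchy--Schwarz inequality,
\[
\sum_k|w(mk+c)-w(mk-c)|\le\sqrt n\,\|R_cf\|,\qquad c\in\ZZ.
\]
Fix $c\in\Omega$ and consider the $2n$ integers
\[
-c,\ c,\ 2m-c,\ 2m+c,\ \dots,\ 2m(n-1)-c,\ 2m(n-1)+c.
\]
Consecutive terms form either a pair $mk\pm c$ with $k=0,2,\dots,2n-2$, or a pair $mk\pm(m-c)$ with $k=1,3,\dots,2n-3$. Since $n$ is odd, the values of $k$ in each family are distinct modulo $n$. Hence, at every term of the list, $w$ is at most
\[
w(c)+\sqrt n\,\big(\|R_cf\|+\|R_{m-c}f\|\big).
\]
The list represents every residue class modulo $mn$ in the symmetric set $m\ZZ\pm c$. The norm of $f$ on this set is therefore at most $\sqrt{2n}$ times the last expression. These sets, together with $m\ZZ$, cover $\ZZ$.
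\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Upper bound.} By Proposition \ref{chain}, it is enough to show that, for each $c=1,\dots,m-1$, the norm $\|R_cf\|$ is at most a constant times $\sum_{t=0}^{m-1}\|S_mA^tf\|$.

By \eqref{H}, $\hat a(\xi)=\hat a(\eta)$ only if $\eta=\pm\xi$ in $\TT$. Thus the nodes $\lambda_0(\xi),\dots,\lambda_{m-1}(\xi)$ are distinct for $\xi\notin\frac1{2m}\ZZ$. For such $\xi$, let $\sum_{t=0}^{m-1}q_t(\xi)z^t$ interpolate the function $h$ of \eqref{h} at these nodes. The $q_t$ are continuous off $\frac1{2m}\ZZ$, and \eqref{poisson} gives
\[
\big(P(T_c+T_{-c})f\big)^\wedge=\sum_{t=0}^{m-1}q_t\,\widehat{PA^tf}.
\]
It remains to show that the $q_t$ are bounded. By Newton's interpolation formula, it suffices to bound the divided differences of $h$ at the nodes, uniformly in $\xi$. Those of order zero are bounded by $2$.

Those of order one are the quotients $(h(\lambda_i)-h(\lambda_l))/(\lambda_i-\lambda_l)$, $i\ne l$. Each is continuous away from the finitely many zeros of its denominator. Let $\xi_0$ be such a zero and $\theta=\xi_0+\frac im$. In $\TT$ we have $\xi_0+\frac lm=-\theta$ and $2\theta=\frac{i-l}m\ne0$, so $\theta=\pm\frac j{2m}$ with $0<j<m$. The denominator therefore has derivative $2\hat a'(\theta)\ne0$ at $\xi_0$. The numerator is a trigonometric polynomial vanishing at $\xi_0$, so the quotient is bounded.

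Finally, $\hat a$ takes no value three times on $\TT$. By compactness, there is $\delta>0$ such that any three of the nodes have diameter at least $\delta$ for all $\xi$. A divided difference on three or more nodes is the difference of two of lower order, divided by the distance between the extreme nodes. Induction on the order completes the proof of the upper bound.

\emph{Lower bound.} After adjusting $K$, we may assume $n\ge m$. The bounded function $\lambda_0-\lambda_1$ vanishes at $\xi_0=-\frac1{2m}$ and is differentiable there. Hence $|\lambda_0-\lambda_1|\le L/n$ on $E=[\xi_0,\xi_0+\frac1n)$, with $L$ independent of $n$. Let $\hat v$ be the indicator function of $[\xi_0,\xi_0+\frac1{mn})$, and put
\[
u(k)=v(k)\prod_{c\in\Omega}\big(1-e^{2\pi i(k+c)/(mn)}\big).
\]
Then $\hat u$ is $\hat v$ plus a linear combination of its disjointly supported translates by $\frac j{mn}$, $1\le j\le|\Omega|\le m-1$. So $u\ne0$ and $\hat u=0$ off $E$. Define $f$ by \eqref{test} with $l=1$. Since $u$ vanishes on $mn\ZZ-\Omega$, all extra samples of $f$ are zero. By \eqref{small} with $\varepsilon=L/n$,
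\[
\|\mathbf A_\Omega f\|\le\frac Ln\Big(\sum_{t=0}^{m-1}tM^t\Big)\|f\|,
\]
which is the required estimate.
\end{proof}

\end{document}
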